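\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Su}{\mathcal{S}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Stationary Solutions of Ergodic Backward Stochastic Difference Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ergodic backward stochastic difference equations on a finite, irreducible, aperiodic Markov chain, with a $\gamma$-balanced Markovian driver. We ask what remains of uniqueness for stationary solutions which may depend on the whole past of the chain. Every real number is then an ergodic constant. We identify the constants which admit an integrable solution and, for each one other than the Markovian constant, find the lightest possible tail up to a multiplicative factor. Exponential moments of all orders force uniqueness of the constant, and no fixed order does so for every driver. We then show that a bounded stationary non-Markovian solution exists if and only if two logarithmic integrals determined by the driver converge. Neither result assumes convexity or differentiability. An application to ergodic control is given.
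\end{abstract}

\section{Introducing Stationary Solutions}

\subsection{Introduction}

Ergodic Backward Stochastic Differential Equations (EBSDEs) were devised by Fuhrman, Hu and Tessitore \cite{FHT} to treat control problems with a long run average cost. Their discrete time version, due to Allan and Cohen \cite{AC}, is
\begin{equation}\label{eq:EBSDE}
Y_T = Y_t - \sum_{t \leq s < T} \big( f(X_s,Z_s) - \lambda \big) + \sum_{t \leq s < T} Z_s^{*}M_{s+1}, \qquad 0\le t<T,
\end{equation}
where $X$ is a finite Markov chain, $M$ is its martingale difference sequence, and the constant $\lambda$ is one of the unknowns.

Uniqueness theorems for EBSDEs are mainly of two kinds. The constant is unique among solutions obeying a pointwise bound, and $Y$ is unique, up to an additive constant, among solutions of the form $v(X_t)$. Such results appear in \cite{FHT,AC}, in Debussche, Hu and Tessitore \cite{DHT}, in Cohen and Hu \cite{CH} and in Jackson and Liang \cite{JL}. The recent path-dependent theory of Lin, Lise and Touzi \cite{LLT} also imposes a pointwise growth bound. Bounded non-Markovian solutions are known \cite[Remark 4.7]{FHT}, but they are obtained by freezing a finite horizon solution at an arbitrarily chosen time.

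The equation has no preferred time, so it is natural to ask about solutions which have none either. Suppose that $Y_t$ is a fixed function of the past $(X_t,X_{t-1},\ldots)$. Must $\lambda$ be the Markovian constant $\lambda_0$? If $Y$ is bounded, must it be Markovian?

Both answers are negative. For the first, let $X$ be a sequence of fair coin tosses and let $f(x,z)=(z_1-z_2)/4$, so that $\lambda_0=0$. Equation \eqref{eq:EBSDE} says that $Y_t+\lambda$ is the average of the two possible values of $Y_{t+1}$, with weights $3/4$ for heads and $1/4$ for tails. The recursion
\[
Y_{t+1}=\min\big\{Y_t+1,\,(4Y_t+1)/3\big\}\ \text{ on heads},\qquad Y_{t+1}=(Y_t-2)^+\ \text{ on tails}
\]
does this with $\lambda=1/4$. It is monotone and dominated by a reflected random walk with negative drift, so it has a stationary version with exponential tails.

We settle both questions for all $\gamma$-balanced Markovian drivers on finite, irreducible, aperiodic chains. Section 2 attaches to $f$ a family of drivers $f^a$, $a\ne0$, with Markovian constants $\Lambda(a)$. In Section 3 we prove that the constants of integrable stationary solutions are exactly $\lambda_0$ and the numbers $\Lambda(a)$, and that the lightest possible tail for a constant $\Lambda(a)\neq\lambda_0$ is of order $e^{-|a|y}$. This determines the moment conditions under which $\lambda$ is unique. In Section 4 we prove that a bounded stationary non-Markovian solution exists if and only if
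\[
\int_{|a|\ge1}\frac{\log|\Lambda(a)-\lambda_0|}{a^2}\,da>-\infty,
\]
and we express this condition directly in terms of $f$. Section 5 treats Hamiltonians of control problems.

Several ideas are borrowed. Read forwards, \eqref{eq:EBSDE} describes a gambler's fortune. In this light our tail exponent is a nonlinear relative of the optimal ruin exponent of Gaier, Grandits and Schachermayer \cite{GGS}, who also use an exponential which is a submartingale under every strategy. The example above is a form of the asymptotic arbitrage studied by F\"ollmer and Schachermayer \cite{FS}. The drivers $f^a$ are convolutions with the entropic risk measure, as in Barrieu and El Karoui \cite{BEK}. Our constructions use the backward iteration of Loynes \cite{Loynes} and the martingale bound of Kingman \cite{Kingman}.

On noncompact state spaces, ergodic Bellman equations can have a continuum of constants (Kaise and Sheu \cite{KS}), and Christensen \cite{Christensen} has used thin tails to obtain uniqueness for discounted recursions. These results concern functions of a given Markov state. We know of no earlier counterpart of Theorem~\ref{thm:tails} or Theorem~\ref{thm:bounded}, in discrete or continuous time.

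\subsection{EBSDEs on a stationary chain}

Let $\X$ be the standard basis of $\R^N$, where $N\ge2$. We write $*$ for transposition and view $z\in\R^N$ as the function $z(x)=z^*x$ on $\X$, with $\osc z=\max z-\min z$. Scalars are identified with constant vectors.

Let $A$ be an irreducible, aperiodic transition matrix, with the convention that $Ax$ is the law of the state following $x$. Write $\Su(x)$ for the support of $Ax$, $p$ for the least positive entry of $A$, and $\pi$ for the invariant law. Under $\Prob$, the coordinate process $X$ on $\X^{\mathbb Z}$ is the stationary chain. The left shift $\theta$ is ergodic, and $\Prob$ has no atoms on $\F_t:=\sigma(X_s:s\le t)$. Let $M_{t+1}=X_{t+1}-AX_t$, let $\E_x$ denote expectation given $X_0=x$, and let $\|u\|_x^2=\E_x[(u^*M_1)^2]$. Relations between random variables are understood almost surely.

\begin{definition}
Fix $\gamma\in(0,1)$. A driver $f:\X\times\R^N\to\R$ is \emph{$\gamma$-balanced} if, for all $x,z,z'$, there is a probability vector $\psi$ with $\gamma Ax\le\psi\le\gamma^{-1}Ax$ and
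\[
f(x,z)-f(x,z')=(z-z')^*(\psi-Ax).
\]
\end{definition}

This is the Markovian case of \cite[Definition 2.8]{AC}, as the admissible $\psi$ of least norm is a measurable choice. \emph{These assumptions on $A$ and $f$ are in force throughout.}

Put $\T_x(z)=z^*Ax+f(x,z)$, so that $\T_x(z)-\T_x(z')=(z-z')^*\psi$. The map $\T_x$ depends only on the entries in $\Su(x)$, commutes with the addition of constants, and satisfies
\begin{align}
\T_x(z)-\T_x(z')&\le\max_{\Su(x)}(z-z'),\label{eq:upper}\\
\T_x(z)-\T_x(z')&\ge\gamma p\max_{\Su(x)}(z-z')\qquad\text{if $z\ge z'$ on $\Su(x)$.}\label{eq:strict}
\end{align}

\begin{definition}
A \emph{solution} is a triple $(Y,Z,\lambda)$ satisfying \eqref{eq:EBSDE}, with $Y,Z$ adapted and finite valued. An adapted process $Y$ is \emph{stationary} if $Y_t=Y_0\circ\theta^t$, in which case we extend it to $t\in\mathbb Z$. It is \emph{Markovian} if $Y_t=w(X_t)$ for a fixed vector $w$. A solution is called stationary, Markovian, bounded or integrable when $Y$ is.
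\end{definition}

For an adapted process $Y$, let $\mathbf Y_{t+1}$ be the $\F_t$-measurable vector which vanishes off $\Su(X_t)$ and satisfies $Y_{t+1}=\mathbf Y_{t+1}(X_{t+1})$. Statements about such vectors refer only to their entries in $\Su(X_t)$. Each of these entries is selected with conditional probability at least $p$. One-step conditional expectations are finite sums, and so need no integrability.

Equation \eqref{eq:EBSDE} holds if and only if $Z_t-\mathbf Y_{t+1}$ is a constant vector and
\begin{equation}\label{eq:onestep}
Y_t+\lambda=\T_{X_t}(\mathbf Y_{t+1})
\end{equation}
for all $t$. We therefore usually omit $Z$. The following is the known result on which we build.

\begin{theorem}[{\cite[Theorem 4.4 and Remark 4.7]{AC}}]\label{thm:AC}
There exist $v\in\R^N$ and $\lambda_0\in\R$ such that $\T_x(v)=v(x)+\lambda_0$ for all $x$. The number $\lambda_0$ is unique, and $v$ is unique up to an additive constant.
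\end{theorem}

We fix such a pair. The Markovian solutions are exactly $v(X)+c$, $c\in\R$, with constant $\lambda_0$. Averaging against $\pi$ gives $\lambda_0=\sum_x\pi(x)f(x,v)$. Hence $\lambda_0$ lies between the possibly infinite numbers
\[
\underline\lambda:=\sum_x\pi(x)\inf_zf(x,z),\qquad \overline\lambda:=\sum_x\pi(x)\sup_zf(x,z).
\]

\subsection{Subsolutions and supersolutions}

An adapted process is a \emph{$\lambda$-subsolution} if \eqref{eq:onestep} holds with $\le$, and a \emph{$\lambda$-supersolution} if it holds with $\ge$. We shall solve the equation forwards in time, so the usual order is reversed and the subsolution lies on top.

\begin{proposition}\label{prop:sandwich}
Let $L\le V\le U$ be stationary processes, where $L$ is a $\lambda$-supersolution and $U$ is a $\lambda$-subsolution. Then there is a stationary solution $Y$ with constant $\lambda$ such that $L\le Y\le U$ and $\mathbf Y_{t+1}$ lies on the polygonal line with successive vertices $\mathbf L_{t+1},\mathbf V_{t+1},\mathbf U_{t+1}$.
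\end{proposition}

\begin{proof}
For $y\in[L_t,U_t]$ we have $\T_{X_t}(\mathbf L_{t+1})\le y+\lambda\le\T_{X_t}(\mathbf U_{t+1})$. The line therefore contains a point $\zeta_t(y)$ at which $\T_{X_t}$ equals $y+\lambda$. As the line is totally ordered, \eqref{eq:strict} shows that this point is unique, and that it is nondecreasing and Lipschitz in $y$. It is $\F_t$-measurable, being the first point on the line where $\T_{X_t}\ge y+\lambda$.

Thus $\Gamma_t(y):=\zeta_t(y)^*X_{t+1}$ is a continuous nondecreasing map from $[L_t,U_t]$ into $[L_{t+1},U_{t+1}]$. The processes
\[
Y^{(n)}_t=\Gamma_{t-1}\circ\cdots\circ\Gamma_{t-n}(L_{t-n})
\]
are stationary, increase with $n$, lie between $L$ and $U$, and satisfy $Y^{(n+1)}_{t+1}=\Gamma_t(Y^{(n)}_t)$. Their limit satisfies $\mathbf Y_{t+1}=\zeta_t(Y_t)$, which gives \eqref{eq:onestep}.
\end{proof}

\section{Entropic Envelopes}

We begin with a stability estimate, in the spirit of the uniform ergodicity bounds of \cite[Section 3]{AC}.

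\begin{lemma}\label{lem:stab}
There are $\kappa,C_0>0$, depending only on $A$ and $\gamma$, with the following property. Let $w\in\R^N$ and $r(x)=\T_x(w)-w(x)$. Then $\lambda_0=\nu^*r$ for some probability vector $\nu\ge\kappa$, and $\osc(w-v)\le C_0\osc r$.
\end{lemma}

\begin{proof}
Choose $m$ and $\kappa>0$ such that every entry of $\gamma^mA^m$ is at least $\kappa$. Let $h=w-v$. There is a transition matrix $B\ge\gamma A$ with $\T_x(w)-\T_x(v)=h^*Bx$ for all $x$, that is, $r-\lambda_0=B^*h-h$. Its invariant law $\nu=B^m\nu$ gives the first claim. Further,
\[
h=(B^*)^mh-\sum_{0\le i<m}(B^*)^i(r-\lambda_0),
\]
so $\osc h\le(1-\kappa)\osc h+m\osc r$.
\end{proof}

\begin{definition}
For $a\ne0$, let $\mathcal R^a_x(u)=a^{-1}\log\E_x[e^{au^*M_1}]$. The \emph{entropic envelope} of $f$ is
\[
f^a(x,z)=\sup_{u\in\R^N}\big\{f(x,z+u)-\mathcal R^a_x(u)\big\}\qquad\text{for }a>0,
\]
with the supremum replaced by an infimum for $a<0$.
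\end{definition}

We show below that $f^a$ is $\gamma$-balanced. We write $\T^a_x(z)=z^*Ax+f^a(x,z)$, and denote by $(w_a,\Lambda(a))$ the pair which Theorem~\ref{thm:AC} assigns to $f^a$.

\begin{remark}\label{rem:reflect}
Replacing $f(x,z)$ by the $\gamma$-balanced driver $-f(x,-z)$ changes the signs of all solutions. It turns $f^a(x,z)$ into $-f^{-a}(x,-z)$, $\Lambda(a)$ into $-\Lambda(-a)$, and $\overline\lambda$ into $-\underline\lambda$. We call this \emph{reflection}, and use it to restrict attention to $a>0$.
\end{remark}

For $a>0$, put $\En^a_x(u)=a^{-1}\log\E_x[e^{au(X_1)}]=u^*Ax+\mathcal R^a_x(u)$. Then
\begin{equation}\label{eq:Ta}
\T^a_x(z)=\sup_u\big\{\T_x(z+u)-\En^a_x(u)\big\}.
\end{equation}
Writing $H$ for relative entropy, the Gibbs variational formula reads
\begin{equation}\label{eq:Gibbs}
\En^a_x(u)=\max_q\big\{u^*q-a^{-1}H(q\,|\,Ax)\big\},
\end{equation}
where $q$ ranges over probability vectors on $\Su(x)$, so that $0\le H\le\log(1/p)$. Dually, $\sup_u\{u^*q-\En^a_x(u)\}=a^{-1}H(q\,|\,Ax)$. Finally, let
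\[
\Delta(a)=\max_x\big(\T^a_x(v)-\T_x(v)\big).
\]

\begin{lemma}\label{lem:env}
There is $C_1>0$ such that, for all $a>0$:
\begin{enumerate}[(i)]
\item $0\le f^a-f\le a^{-1}\log(1/\gamma)$, and $f^a$ is $\gamma$-balanced;
\item the supremum in \eqref{eq:Ta} is attained at some $u$ with $\En^a_x(u)=0$ and $\max|u|\le C_1/a$;
\item $\kappa\Delta(a)\le\Lambda(a)-\lambda_0\le\Delta(a)$ and $\osc(w_a-v)\le C_1/a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taking $u=0$ gives $f^a\ge f$. By \eqref{eq:Gibbs} and the bound $\psi\le\gamma^{-1}Ax$,
\[
\T_x(z+u)-\T_x(z)=u^*\psi\le\En^a_x(u)+a^{-1}\log(1/\gamma).
\]
A finite valued supremum of $\gamma$-balanced drivers is $\gamma$-balanced \cite[Lemma 2.11]{AC}.

(ii) We may restrict to vectors $u$ which vanish off $\Su(x)$ and satisfy $\En^a_x(u)=0$ and $\T_x(z+u)\ge\T_x(z)$. These form a closed set containing $0$. With $k=a^{-1}\log(1/p)$, the normalisation gives $u\le k$, and then \eqref{eq:strict} gives
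\[
\gamma p\max_{\Su(x)}(k-u)\le\T_x(z+k)-\T_x(z+u)\le k.
\]
So the set is compact, and $|u|\le k/(\gamma p)$ on it.

(iii) Apply Lemma~\ref{lem:stab} to the driver $f^a$ and the vector $v$. Here $r(x)=\lambda_0+\T^a_x(v)-\T_x(v)$, and $\osc r\le a^{-1}\log(1/\gamma)$ by (i).
\end{proof}

Using (ii), we fix vectors $u^a_x$ such that
\begin{equation}\label{eq:opt}
\T_x(w_a+u^a_x)=w_a(x)+\Lambda(a),\qquad \E_x\big[e^{au^a_x(X_1)}\big]=1,\qquad |u_x^a|\le C_1/a.
\end{equation}

\begin{lemma}\label{lem:Lambda}
On $(0,\infty)$, the functions $\Delta$ and $\Lambda$ are continuous and nonincreasing. Moreover, $\Lambda(0+)=\overline\lambda$, $\Lambda(\infty)=\lambda_0$, and $\Lambda$ is strictly decreasing wherever it exceeds $\lambda_0$.
\end{lemma}

\begin{proof}
Let $0<b<a$. By \eqref{eq:Ta} and \eqref{eq:Gibbs}, $0\le\T^b_x-\T^a_x\le(b^{-1}-a^{-1})\log(1/p)$. Lemma~\ref{lem:stab}, applied to $f^b$ and $w_a$, gives $\Lambda(b)=\nu^*r$, where $r(x)=\T^b_x(w_a)-w_a(x)$. The first assertion follows.

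By \eqref{eq:opt} we also have $r(x)\ge\Lambda(a)-\En^b_x(u^a_x)$. Jensen's inequality gives $\En^b_x(u^a_x)\le0$, with equality only if $u^a_x=0$ on $\Su(x)$. If $\Lambda(b)=\Lambda(a)$, equality must hold for every $x$. Then \eqref{eq:opt} and Theorem~\ref{thm:AC} give $\Lambda(a)=\lambda_0$.

The limit at infinity follows from Lemma~\ref{lem:env}. Since $\mathcal R^a_x\ge0$, we have $\Lambda(a)=\sum_x\pi(x)f^a(x,w_a)\le\overline\lambda$. Conversely, take any vectors $z_x$ and put $l=\sum_x\pi(x)f(x,z_x)$. Let $w$ solve the Poisson equation $w(x)+l=f(x,z_x)+w^*Ax$. Then
\[
\T^a_x(w)-w(x)\ge l-\mathcal R^a_x(z_x-w)\longrightarrow l\qquad\text{as }a\downarrow0.
\]
Lemma~\ref{lem:stab} gives $\Lambda(0+)\ge l$, and we take the supremum over the $z_x$.
\end{proof}

\begin{remark}\label{rem:linear}
Let $f(x,z)=\ell(x)+z^*(B-A)x$, where $B$ is a transition matrix with $\gamma A\le B\le\gamma^{-1}A$ and invariant law $\pi_B$. Then $f^a=f+a^{-1}H(Bx\,|\,Ax)$, so
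\[
\Lambda(a)=\lambda_0+\frac1a\sum_x\pi_B(x)H(Bx\,|\,Ax).
\]
The sum is the relative entropy rate of the two chains, and is positive when $B\ne A$. Such matrices $B$ exist, since some state has at least two successors.
\end{remark}

\section{Uniqueness of the Ergodic Constant}

\subsection{Optimal tails}

By Lemma~\ref{lem:Lambda} and reflection, each $\lambda\in(\underline\lambda,\overline\lambda)\setminus\{\lambda_0\}$ equals $\Lambda(a)$ for exactly one $a\neq0$. The only other value which $\Lambda$ can take is $\lambda_0$.

\begin{theorem}\label{thm:tails}
Let $\lambda\ne\lambda_0$.
\begin{enumerate}[(i)]
\item There is a stationary solution with constant $\lambda$.
\item If $\lambda\notin(\underline\lambda,\overline\lambda)$, every solution with constant $\lambda$ has $\sup_{t\geq0}\E|Y_t|=\infty$.
\item If $\lambda\in(\underline\lambda,\overline\lambda)$, let $\Lambda(a)=\lambda$. For every solution with constant $\lambda$ such that $\{Y_t\}_{t\ge0}$ is tight, there is $c>0$ with
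\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\frac1T\sum_{0\le t<T}\Prob(|Y_t|>y)\ge ce^{-|a|y}\qquad\text{for all }y\ge0.
\end{equation}
Conversely, there is a stationary solution with constant $\lambda$ for which $Z$ is bounded, $aY$ is bounded below and, for some $C$,
\begin{equation}\label{eq:tail}
\Prob(|Y_0|>y)\le Ce^{-|a|y}\qquad\text{for all }y\ge0.
\end{equation}
\end{enumerate}
\end{theorem}

We divide the proof into three lemmas. By reflection, we may assume in all of them that $\delta:=\lambda-\lambda_0>0$.

\begin{lemma}\label{lem:jump}
Let $Y$ be a solution with constant $\lambda$, let $w\in\R^N$ and put $D=Y-w(X)$. There is a state $\hat x$ such that $\Prob(D_{t+1}\ge D_t+\delta\,|\,\F_t)\ge p$ on $\{X_t=\hat x\}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stab}, some $\hat x$ has $\T_{\hat x}(w)\le w(\hat x)+\lambda_0$. When $X_t=\hat x$, \eqref{eq:onestep} and \eqref{eq:upper} give $Y_t+\lambda\le w(\hat x)+\lambda_0+\max_{\Su(\hat x)}\mathbf D_{t+1}$.
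\end{proof}

\begin{lemma}\label{lem:lower}
If $\lambda=\Lambda(a)$, every tight solution with constant $\lambda$ satisfies \eqref{eq:lower}.
\end{lemma}

\begin{proof}
Let $D=Y-w_a(X)$ and $V_t=e^{aD_t}$. By \eqref{eq:Ta},
\[
Y_t+\lambda=\T_{X_t}(w_a+\mathbf D_{t+1})\le w_a(X_t)+\lambda+\En^a_{X_t}(\mathbf D_{t+1}),
\]
so $\E[V_{t+1}\,|\,\F_t]\ge V_t$. Take $\hat x$ from Lemma~\ref{lem:jump}. By tightness, there is $K$ such that every event $F_t=\{X_t=\hat x,\ |D_t|\le K\}$ has probability at least $\pi(\hat x)/2$.

The function $\chi(r)=r-\log(1+r)$ is increasing and strictly convex on $[0,\infty)$, with $0\le\chi(r)\le r$. Fix $y\ge K+1$ and put
\[
R=\chi(e^{ay}),\qquad \phi=\min\{\chi,R/p\},\qquad d_t=\E[\phi(V_{t+1})\,|\,\F_t]-\phi(V_t).
\]
Always $d_t\ge-R/p$. We claim that $d_t\ge0$ on $\{D_t\le y\}$, and that $d_t\ge c_1$ on $F_t$, for some $c_1>0$ independent of $t$ and $y$.

Suppose that $D_t\le y$. If some possible value of $\chi(V_{t+1})$ exceeds $R/p$, then $d_t\ge R-\chi(V_t)\ge0$. On $F_t$ this is at least $\chi(e^{a(K+1)})-\chi(e^{aK})$. Otherwise the truncation has no effect, and
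\[
d_t\ge\E\big[\chi(V_{t+1})-\chi(V_t)-\chi'(V_t)(V_{t+1}-V_t)\,\big|\,\F_t\big].
\]
The integrand is nonnegative. On $F_t$, Lemma~\ref{lem:jump} bounds the expectation below by
\[
p\min_{e^{-aK}\le r\le e^{aK}}\big\{\chi(e^{a\delta}r)-\chi(r)-\chi'(r)(e^{a\delta}-1)r\big\}>0.
\]
This proves the claim. Taking expectations and summing over $t<T$,
\[
\frac Rp\ge\sum_{0\le t<T}\E[d_t]\ge\frac{c_1\pi(\hat x)}2\,T-\frac Rp\sum_{0\le t<T}\Prob(D_t>y).
\]
Since $R\le e^{ay}$ and $Y-D$ is bounded, \eqref{eq:lower} follows for large $y$. Decreasing $c$ extends it to all $y\ge0$.
\end{proof}

\begin{lemma}\label{lem:upper}
If $\lambda=\Lambda(a)$, there is a stationary solution with constant $\lambda$ which satisfies \eqref{eq:tail}, with $Z$ bounded and $Y$ bounded below.
\end{lemma}

\begin{proof}
Let $\xi_s=u^a_{X_s}(X_{s+1})$ and $W_t=\sup_{n\ge0}\sum_{t-n\le s<t}\xi_s$. By \eqref{eq:opt}, multiplying each transition probability from $x$ to $x'$ by $e^{au^a_x(x')}$ produces another irreducible chain, with invariant law $\tilde\pi$, say. The density of its stationary law with respect to $\Prob$ on $\sigma(X_{-n},\ldots,X_0)$ is
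\[
\frac{\tilde\pi(X_{-n})}{\pi(X_{-n})}\exp\Big(a\sum_{-n\le s<0}\xi_s\Big).
\]
This is a martingale in $n$ with mean one. The maximal inequality gives $\Prob(W_0>y)\le e^{-ay}\max(\pi/\tilde\pi)$.

Now $W_{t+1}=(W_t+\xi_t)^+$, so \eqref{eq:opt} shows that $U=w_a(X)+W$ is a $\lambda$-subsolution. Since $\T_x\le\T^a_x$, the process $L=w_a(X)$ is a $\lambda$-supersolution. Proposition~\ref{prop:sandwich}, with $V=L$, gives a stationary solution between them. It satisfies $\mathbf Y_{t+1}=w_a+s_t(W_t+u^a_{X_t})^+$ for some $s_t\in[0,1]$. The oscillation of this vector is bounded, so $Z$ can be chosen bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
Part (iii) consists of Lemmas~\ref{lem:lower} and \ref{lem:upper}.

For (i), mark one transition out of a state with at least two successors. Let $n_t\geq0$ be the time elapsed since this transition was last completed. Whatever the past, $n_{t+1}=n_t+1$ is possible. Put $W_t=\delta\,(2/(\gamma p))^{n_t}$. By \eqref{eq:strict},
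\[
\T_{X_t}(v+\mathbf W_{t+1})\ge v(X_t)+\lambda_0+2W_t\ge v(X_t)+W_t+\lambda.
\]
We may therefore apply Proposition~\ref{prop:sandwich} with $L=V=v(X)$ and $U=v(X)+W$.

In (ii) we have $\overline\lambda\le\lambda$, so $\bar f(x)=\sup_zf(x,z)$ is finite. Let $w$ solve $w(x)+\overline\lambda=\bar f(x)+w^*Ax$, and put $D=Y-w(X)$. Then
\begin{equation}\label{eq:submart}
\E[D_{t+1}\,|\,\F_t]-D_t=\lambda-\overline\lambda+\bar f(X_t)-f(X_t,Z_t)\ge0.
\end{equation}
If $Y$ were bounded in $L^1$, then $D$ would converge almost surely. But Lemma~\ref{lem:jump} gives $\Prob(D_{t+1}-D_t\ge\delta)\ge p\,\pi(\hat x)$ for every $t$.
\end{proof}

\subsection{Uniqueness classes}

Let $\Phi:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing, with $\liminf_{y\to\infty}\Phi(y)/y>0$. Call a solution \emph{$\Phi$-bounded} if $\sup_{t\ge0}\E[\Phi(|Y_t|)]<\infty$.

\begin{corollary}\label{cor:class}
The set of constants of $\Phi$-bounded solutions is
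\[
\{\lambda_0\}\cup\Big\{\Lambda(a):a\ne0,\ \int_0^\infty\Phi(y)e^{-|a|y}\,dy<\infty\Big\},
\]
and each is attained by a stationary $\Phi$-bounded solution. For $\Phi(y)=e^{by}$, $b>0$, this set is $\{\lambda_0\}\cup(\Lambda(-b),\Lambda(b))$. It equals $\{\lambda_0\}$ for every $\gamma$-balanced driver if and only if
\[
\limsup_{y\to\infty}\frac{\log\Phi(y)}y=\infty.
\]
\end{corollary}

\begin{proof}
A $\Phi$-bounded solution is bounded in $L^1$, and hence tight. Write
\[
\E[\Phi(|Y_t|)]=\Phi(0)+\int_0^\infty\Prob(|Y_t|>y)\,d\Phi(y).
\]
By Theorem~\ref{thm:tails} and Fatou's lemma, a constant $\lambda\ne\lambda_0$ occurs if and only if $\lambda=\Lambda(a)$ with $\int e^{-|a|y}d\Phi(y)<\infty$, and it is then attained by a stationary solution. Fubini's theorem gives the first assertion, and Lemma~\ref{lem:Lambda} the second. As $\Phi$ is monotone, the $\limsup$ is infinite exactly when the integral diverges for every $a$. If the integral converges for some $a$, Remark~\ref{rem:linear} supplies a driver with $\Lambda(a)\ne\lambda_0$.
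\end{proof}

\begin{remark}
The same set of constants occurs in the one-sided filtration of \cite{AC}, with $X_0\sim\pi$. Solutions in that filtration are also solutions in ours. Conversely, in Lemma~\ref{lem:upper} we may start from $W_0=0$ and $Y_0=w_a(X_0)$, and iterate the maps $\Gamma_t$ forwards. This only decreases $W$, so the tail bound holds uniformly in $t$.
\end{remark}

\section{Non-Markovian Stationary Solutions}

\subsection{A logarithmic integral}

Every bounded solution has constant $\lambda_0$, by Corollary~\ref{cor:class}. Whether a bounded stationary solution must be Markovian depends on how far $f$ departs from quadratic behaviour at $v$. For $a>0$, let
\[
\omega_\pm(a)=\max_x\,\sup_u\big\{\pm\big(f(x,v+u)-f(x,v)\big)-a\|u\|_x^2\big\}.
\]
These functions are nonnegative and nonincreasing. They are finite because $f(x,\cdot)$ is Lipschitz for $\|\cdot\|_x$, and reflection exchanges them. With $\log0=-\infty$, put
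\[
I_\pm=\int_1^\infty\frac{\log\omega_\pm(a)}{a^2}\,da\in[-\infty,\infty).
\]

\begin{theorem}\label{thm:bounded}
\begin{enumerate}[(i)]
\item There is a bounded stationary non-Markovian solution if and only if $I_+>-\infty$ and $I_->-\infty$.
\item There is an integrable stationary non-Markovian solution with constant $\lambda_0$ if and only if $\underline\lambda<\lambda_0<\overline\lambda$.
\end{enumerate}
\end{theorem}

The proof treats $I_+$ and $I_-$ separately and then joins the two halves. We first relate $I_+$ to the envelopes of Section 2.

\begin{lemma}\label{lem:equiv}
The condition $I_+>-\infty$ is unchanged if $\omega_+$ is replaced by $\Delta$ or by $\Lambda-\lambda_0$.
\end{lemma}

\begin{proof}
Given $X_0=x$, we have $|u^*M_1|\le\|u\|_x/\sqrt p$. Hoeffding's lemma then gives $\mathcal R^a_x(u)\le a\|u\|_x^2/(2p)$. For the maximisers of Lemma~\ref{lem:env}(ii), the centred variable $au^*M_1$ is bounded by $2C_1$. For these, therefore, $\mathcal R^a_x(u)\ge ca\|u\|_x^2$, with $c>0$ depending only on $C_1$. Hence
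\[
\omega_+\big(a/(2p)\big)\le\Delta(a)\le\omega_+(ca).
\]
For a finite nonincreasing function, rescaling the argument does not affect convergence of the logarithmic integral. Lemma~\ref{lem:env}(iii) completes the proof.
\end{proof}

\subsection{Stationary $G$-submartingales}

Let $G_x(u)=\T_x(v+u)-\T_x(v)$. An adapted process $D$ is a \emph{$G$-submartingale} if $D_t\le G_{X_t}(\mathbf D_{t+1})$, that is, if $v(X)+D$ is a $\lambda_0$-subsolution. We define $G$-supermartingales and $G$-martingales similarly. If $D$ is a $G$-submartingale bounded above by a constant $c$, then \eqref{eq:strict} gives
\begin{equation}\label{eq:edge}
c-D_{t+1}\le(c-D_t)/(\gamma p).
\end{equation}

\begin{proposition}\label{prop:rigid}
If $I_+=-\infty$, every stationary $G$-submartingale which is bounded above is constant.
\end{proposition}

\begin{proof}
Let $U$ be a nonconstant stationary $G$-submartingale. We show that its excursions reach every height. Choose $y_-<y_0$ such that the events $F=\{U_0\le y_-\}$ and $\{U_0\ge y_0\}$ have positive probability. For $y\ge y_0$, let
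\begin{gather*}
\sigma=\inf\{t\ge1:U_t\le y_-\},\qquad \tau_y=\inf\{t\ge0:U_t\ge y\},\\
F_y=F\cap\{\tau_y<\sigma\},\qquad q(y)=\Prob(F_y).
\end{gather*}
Kac's lemma gives $\E[\sigma;F]=1$. By ergodicity, $U_t\le y_-$ at some negative time. Considering the last such time, we see that $\{U_0\ge y_0\}$ is covered by shifts of $F_{y_0}$. Hence $q(y_0)>0$.

Let $y\ge y_0$ and $a\ge a_*:=(\log2)/(y_0-y_-)$. By \eqref{eq:Ta} we have $G_x\le\En^a_x+\Delta(a)$, so
\[
\E[e^{aU_{t+1}}\,|\,\F_t]\ge\big(1-a\Delta(a)\big)e^{aU_t}.
\]
Put $\phi(d)=\min\{e^{a(d-y)},e/p\}$. On $\{U_t<y+1/a\}$ we have $\phi(U_t)\le e$ and
\begin{equation}\label{eq:drift}
\E[\phi(U_{t+1})\,|\,\F_t]\ge\phi(U_t)-e\,a\Delta(a).
\end{equation}
Indeed, if the truncation affects some possible value of $U_{t+1}$, the left-hand side is at least $e$. If not, the preceding inequality applies.

Let $\rho=\sigma\wedge\tau_{y+1/a}$. Integrate \eqref{eq:drift} over $F_y\cap\{\tau_y\le t<\rho\}\in\F_t$ and sum over $t$. Since $\phi$ is bounded and $\E[\sigma;F]=1$, we obtain
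\[
\E[\phi(U_\rho);F_y]\ge q(y)-e\,a\Delta(a).
\]
On $F_{y+1/a}$ we use $\phi\le e/p$. On the rest of $F_y$ we have $\rho=\sigma$, so $\phi(U_\rho)\le1/2$. With $\eta=p/(4e)$, it follows that
\begin{equation}\label{eq:recursion}
q(y+1/a)\ge2\eta\,q(y)-a\Delta(a).
\end{equation}

For $k\ge1$, let $b_k=\inf\{a\ge a_*:a\Delta(a)\le\eta^kq(y_0)\}$. By Lemma~\ref{lem:equiv},
\[
\sum_{k\ge1}\frac1{b_k}=\int_{a_*}^\infty\frac{\#\{k:b_k\le a\}}{a^2}\,da\ge\int_{a_*}^\infty\bigg(\frac{\log\big(a\Delta(a)/q(y_0)\big)}{\log\eta}-1\bigg)\frac{da}{a^2}=\infty.
\]
The $b_k$ are nondecreasing, so all are finite, and $b_k\Delta(b_k)\le\eta^kq(y_0)$ by continuity. Put $y_k=y_{k-1}+1/b_k$. Induction in \eqref{eq:recursion} gives $q(y_k)\ge\eta^kq(y_0)>0$. As $y_k\to\infty$, the process $U$ is not bounded above.
\end{proof}

For the converse, we use the optimisers \eqref{eq:opt} one after another, along a sequence of constants tending to $\lambda_0$.

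\begin{proposition}\label{prop:flexible}
If $I_+>-\infty$, there is a bounded nonconstant stationary $G$-submartingale.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:Lambda} and \ref{lem:equiv}, $\varepsilon(a):=\Lambda(a)-\lambda_0$ is positive and decreases continuously and strictly to zero. For $k\ge0$, put $\varepsilon_k=2^{-k}\varepsilon(1)$ and define $a_k\ge1$ by $\varepsilon(a_k)=\varepsilon_k$. Then
\[
\sum_{k\ge0}\frac1{a_k}=\int_1^\infty\frac{\#\{k:a_k\le a\}}{a^2}\,da\le\int_1^\infty\Big(1+\log_2\frac{\varepsilon(1)}{\varepsilon(a)}\Big)\frac{da}{a^2}<\infty.
\]

We first build a $G$-martingale which is bounded above and falls quickly under $\Prob$. Write $h_k=w_{a_k}-v$ and $\xi^k_s=u^{a_k}_{X_s}(X_{s+1})$. Let $\tau_0=0$ and
\[
\tau_{k+1}=\inf\Big\{t>\tau_k:\sum_{\tau_k\le s<t}\xi^k_s\ge\frac{\log4}{a_k}\Big\}.
\]
Set $S_0=0$ and, for $\tau_k\le t<\tau_{k+1}$,
\[
S_{t+1}=S_t+\xi^k_t+h_k(X_{t+1})-h_k(X_t)-\varepsilon_k.
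\]
By \eqref{eq:opt}, $G_x(h_k+u^{a_k}_x)=h_k(x)+\varepsilon_k$. Hence $S$ is a $G$-martingale, and $S_n$ is a function of $X_0,\ldots,X_n$.

After time $\tau_k$, the process $\exp(a_k\sum_{\tau_k\le s<t}\xi^k_s)$ is a $\Prob$-martingale started from $1$. The maximal inequality and induction give $\Prob(\tau_k<\infty)\le4^{-k}$. Thus $J=\sup\{k:\tau_k<\infty\}$ satisfies $\E[2^J]\le2$. During the $k$th stage, the partial sums of the terms $\xi^k$ are at most $(\log4+C_1)/a_k$. The terms in $h_k$ telescope to at most $C_1/a_k$, by Lemma~\ref{lem:env}(iii). Consequently
\[
S_n\le\beta-\varepsilon_Jn,\qquad\text{where }\beta=(\log4+2C_1)\sum_{k\ge0}\frac1{a_k}.
\]
In particular $S_n\to-\infty$, and
\begin{equation}\label{eq:summable}
\sum_{n\ge0}\Prob(S_n\ge0)\le1+\beta\,\E[1/\varepsilon_J]<\infty.
\end{equation}

Now start a copy of $S$ at every time, and take their upper envelope
\[
U_t=\sup_{n\ge0}S_n\circ\theta^{t-n}.
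\]
This process is stationary, with values in $[0,\beta]$. Since $U_{t+1}\ge S_{n+1}\circ\theta^{t-n}$, monotonicity gives $G_{X_t}(\mathbf U_{t+1})\ge S_n\circ\theta^{t-n}$ for every $n$. So $U$ is a $G$-submartingale.

By \eqref{eq:summable} and the Borel--Cantelli lemma, only finitely many terms in the supremum are nonnegative, so it is attained. Suppose that $U$ equals a constant $c$. Then $S\le c$, and $\Prob(S_n=c)>0$ for some $n$. On this event \eqref{eq:edge} keeps $S$ at $c$ for ever, which contradicts $S_n\to-\infty$.
\end{proof}

Proposition~\ref{prop:sandwich} might return a constant $G$-martingale. We choose its middle vertex so as to prevent this.

\begin{lemma}\label{lem:glue}
Let $U\ge0$ be a $G$-submartingale and $L\le0$ a $G$-supermartingale, both stationary and nonconstant. Then there are $K>0$ and a nonconstant stationary $G$-martingale $D$ with $L-K\le D\le U+K$.
\end{lemma}

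\begin{proof}
The vector $\mathbf U_1$ is nonconstant with positive probability. Otherwise $U_1=G_{X_0}(\mathbf U_1)\ge U_0$, so that $U_1=U_0$ by stationarity, and $U$ is constant by ergodicity. The same holds for $\mathbf L_1$. As $\F_0$ has no atoms, we can find $K>0$ and disjoint events $F_U,F_L\in\F_0$ of positive probability with the following properties. On $F_U$, the vector $\mathbf U_1$ is nonconstant and $\mathbf U_1<K$. On $F_L$, the vector $\mathbf L_1$ is nonconstant and $\mathbf L_1>-K$.

Define a stationary process $V$ by $V_1=U_1-K$ on $F_U$, and $V_1=L_1+K$ elsewhere. Then $L-K\le V\le U+K$. Adding $v(X)$ and applying Proposition~\ref{prop:sandwich} with $\lambda=\lambda_0$, we obtain a stationary $G$-martingale $D$ within the required bounds. The vector $\mathbf D_1$ lies on the polygonal line through $\mathbf L_1-K$, $\mathbf V_1$ and $\mathbf U_1+K$.

Suppose that $D$ equals a constant $c$. On $F_U$, the second segment consists of translates of $\mathbf U_1$, so it contains no constant vector, while the first consists of negative vectors. Thus $c<0$. On $F_L$, the first segment contains no constant vector and the second consists of positive vectors. Thus $c>0$, a contradiction.
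\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
A stationary solution with constant $\lambda_0$ is non-Markovian exactly when the $G$-martingale $D=Y-v(X)$ is nonconstant.

In (i), necessity follows from Proposition~\ref{prop:rigid} and reflection. If both integrals converge, Proposition~\ref{prop:flexible} and reflection supply bounded processes $U$ and $L$ for Lemma~\ref{lem:glue}.

In (ii), suppose first that $\underline\lambda<\lambda_0<\overline\lambda$. Take the solution $Y'$ of Lemma~\ref{lem:upper} for some $\lambda\in(\lambda_0,\overline\lambda)$. Then $Y'-v(X)$ is an integrable, nonconstant, stationary $G$-submartingale, and adding a constant makes it nonnegative. Reflection gives a corresponding $G$-supermartingale, and Lemma~\ref{lem:glue} applies.

Suppose instead that $\lambda_0=\overline\lambda$. Then $f(x,v)=\sup_zf(x,z)$ for all $x$, so \eqref{eq:submart} holds with $w=v$ and $\lambda=\lambda_0$. An integrable stationary $D$ is therefore an $L^1$-bounded $\Prob$-submartingale, and converges. Stationarity then forces $D_1=D_0$, so $D$ is constant. The case $\lambda_0=\underline\lambda$ follows by reflection.
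\end{proof}

\subsection{Examples}

\begin{corollary}
Suppose that each $f(x,\cdot)$ is $C^2$ near $v$. Then a bounded stationary non-Markovian solution exists if and only if $\nabla_zf(x,v)\ne0$ for some $x$. In particular, one exists for every linear driver of Remark~\ref{rem:linear} with $B\neq A$.
\end{corollary}

\begin{proof}
If some gradient is nonzero, then $\omega_\pm(a)\ge c/a$ for some $c>0$ and all large $a$. Suppose that all the gradients vanish. Since $f(x,\cdot)$ is Lipschitz for $\|\cdot\|_x$, Taylor's theorem gives $|f(x,v+u)-f(x,v)|\le C\|u\|_x^2$ for all $u$. Hence $\omega_\pm(a)=0$ for $a\ge C$.
\end{proof}

\begin{remark}\label{rem:log}
The threshold lies a logarithm away from quadratic behaviour. Let $X$ be a sequence of fair coin tosses and let $f(x,z)=g(z_1-z_2)$. Here $g$ is odd, constant on $[r_0,\infty)$, and
\[
g(r)=r^2\big(\log(1/r)\big)^s\qquad\text{for }0<r\le r_0,
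\]
where $s>0$. For small $r_0$, the function $g$ is nondecreasing and $f$ is $\gamma$-balanced. We have $v=0$ and $\omega_\pm(a)=\sup_{r\ge0}\{g(r)-ar^2/4\}$. For large $a$, this expression is positive only when $\log(1/r)>(a/4)^{1/s}$. Evaluating it also at $\log(1/r)=(a/2)^{1/s}$, we find
\[
\frac a4e^{-2(a/2)^{1/s}}\le\omega_\pm(a)\le\frac a4e^{-2(a/4)^{1/s}}.
\]
So bounded stationary non-Markovian solutions exist precisely when $s>1$.
\end{remark}

\begin{remark}
Such solutions are nowhere continuous as functions of the past. Let $c$ be the essential supremum of $D_0=Y_0-v(X_0)$, and let $F\in\sigma(X_{-n},\ldots,X_0)$ have positive probability. Choose $m$ with $A^m>0$. For every $\epsilon>0$, the event $F\cap\{D_{-n-m}>c-\epsilon\}$ has positive probability, and on it \eqref{eq:edge} gives $D_0>c-\epsilon(\gamma p)^{-n-m}$. The same argument applies to the infimum. Thus $D_0$ has its full essential oscillation on every cylinder of positive probability.
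\end{remark}

\section{Hamiltonians of Ergodic Control}

Let $\mathcal U$ be a compact metric space of controls. Let the costs $\ell(x,\alpha)$ and transition matrices $B^\alpha$ be continuous in $\alpha\in\mathcal U$, with $\gamma A\le B^\alpha\le\gamma^{-1}A$. The Hamiltonian
\begin{equation}\label{eq:Ham}
f(x,z)=\min_{\alpha\in\mathcal U}\big\{\ell(x,\alpha)+z^*(B^\alpha-A)x\big\}
\end{equation}
is $\gamma$-balanced. By \cite[Theorem 5.1]{AC}, $\lambda_0$ is the minimal long run average cost over adapted controls. We call the problem \emph{convex} if $\mathcal U$ is a convex subset of a Euclidean space, $B^\alpha$ is affine in $\alpha$ and $\ell$ is convex in $\alpha$.

\begin{theorem}\label{thm:control}
Let $f$ be given by \eqref{eq:Ham}.
\begin{enumerate}[(i)]
\item For $a<0$, $\Lambda(a)$ is the minimal long run average of the running cost
\[
\ell(x,\alpha)+a^{-1}H(B^\alpha x\,|\,Ax).
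\]
If the problem is convex, this also holds for $a>0$.
\item If $v$ maximises $f(x,\cdot)$ for every $x$, then every bounded stationary solution is Markovian. Otherwise there is a bounded stationary non-Markovian solution, and $\Lambda(-b)<\lambda_0<\Lambda(b)$ for all $b>0$.
\item If the problem is convex, the first case in (ii) occurs if and only if, for every $x$, the minimum defining $f(x,v)$ is attained at a control with $B^\alpha x=Ax$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) In the definition of $f^a$, exchange the optimisations over $u$ and $\alpha$. For $a<0$ both are infima. For $a>0$ and a convex problem, the exchange is justified by the minimax theorem, as the objective is concave in $u$, convex in $\alpha$ and continuous. The dual form of \eqref{eq:Gibbs} then shows that $f^a$ is the Hamiltonian of the modified cost, and \cite[Theorem 5.1]{AC} applies.

(ii) In the first case $\omega_+=0$. Otherwise $d=f(x,v+u)-f(x,v)>0$ for some $x$ and $u$. By concavity, for $0\le s\le1$,
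\[
f(x,v+su)-f(x,v)\ge sd,\qquad f(x,v-su)-f(x,v)\le-sd.
\]
So $\omega_\pm(a)\ge c/a$ for some $c>0$ and all large $a$. Now apply Theorem~\ref{thm:bounded}, Lemma~\ref{lem:equiv} and reflection.

(iii) By Danskin's theorem, the superdifferential of $f(x,\cdot)$ at $v$ is the convex hull of the vectors $(B^\alpha-A)x$ over minimising controls. For a convex problem these vectors already form a convex set, and $v$ is a maximiser exactly when this set contains zero.
\end{proof}

For a convex problem, then, non-Markovian bounded stationary solutions appear as soon as optimality requires a change in the reference dynamics. In that case Corollary~\ref{cor:class} gives stationary solutions, with an exponential moment of any prescribed order, whose constants lie on either side of the optimal cost. Boundedness in the verification theorem of \cite{AC} therefore cannot be weakened to a single exponential moment under $\Prob$.

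\section{Conclusion}

For a $\gamma$-balanced Markovian driver on a finite, irreducible, aperiodic chain, stationarity does not by itself select the Markovian solution of the EBSDE. Both ways in which selection can fail are governed by the function $\Lambda$. Its inverse gives the optimal tail exponent for each constant in $(\underline\lambda,\overline\lambda)\setminus\{\lambda_0\}$. The speed at which it approaches $\lambda_0$ decides whether a bounded stationary solution can depend on the remote past.

Finiteness of the state space entered chiefly through the bound $p>0$, which makes the optimisers bounded and allows exponential test functions to be truncated. The envelopes $f^a$ and the integrals $I_\pm$ have evident analogues for Brownian noise, where the entropic penalty is exactly quadratic. We leave open whether the two theorems hold in that setting, and for countable chains.

\begin{thebibliography}{99}

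\bibitem{AC} A. L. Allan and S. N. Cohen. Ergodic backward stochastic difference equations. \emph{Stochastics} 88, 2016. Numbering follows the arXiv version of September 2015.

\bibitem{BEK} P. Barrieu and N. El Karoui. Inf-convolution of risk measures and optimal risk transfer. \emph{Finance Stoch.} 9, 2005.

\bibitem{Christensen} T. M. Christensen. Existence and uniqueness of recursive utilities without boundedness. arXiv:2008.00963.

\bibitem{CH} S. N. Cohen and Y. Hu. Ergodic BSDEs driven by Markov chains. \emph{SIAM J. Control Optim.} 51, 2013.

\bibitem{DHT} A. Debussche, Y. Hu and G. Tessitore. Ergodic BSDEs under weak dissipative assumptions. \emph{Stochastic Process. Appl.} 121, 2011.

\bibitem{FS} H. F\"ollmer and W. Schachermayer. Asymptotic arbitrage and large deviations. \emph{Math. Financ. Econ.} 1, 2008.

\bibitem{FHT} M. Fuhrman, Y. Hu and G. Tessitore. Ergodic BSDEs and optimal ergodic control in Banach spaces. \emph{SIAM J. Control Optim.} 48, 2009. arXiv:0707.4214.

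\bibitem{GGS} J. Gaier, P. Grandits and W. Schachermayer. Asymptotic ruin probabilities and optimal investment. \emph{Ann. Appl. Probab.} 13, 2003.

\bibitem{JL} J. Jackson and G. Liang. A new monotonicity condition for ergodic BSDEs and ergodic control with super-quadratic Hamiltonians. arXiv:2111.10597.

\bibitem{KS} H. Kaise and S.-J. Sheu. On the structure of solutions of ergodic type Bellman equation related to risk-sensitive control. \emph{Ann. Probab.} 34, 2006.

\bibitem{Kingman} J. F. C. Kingman. A martingale inequality in the theory of queues. \emph{Proc. Cambridge Philos. Soc.} 60, 1964.

\bibitem{LLT} X. Lin, M. Lise and N. Touzi. Path-dependent ergodic optimal control and backward stochastic differential equations. arXiv:2606.06757.

\bibitem{Loynes} R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.} 58, 1962.

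\end{thebibliography}

\end{document}
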